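# Linear Label Ranking with Bounded Noise from Almost Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning to rank $k$ labels by linear scores of a $d$-dimensional input. Each pair of labels may be observed in the wrong order with probability up to $\eta<1/2$, and the errors of different pairs may be arbitrarily dependent. To predict the entire ranking with probability $1-\epsilon$, the best known efficient algorithm uses $\widetilde O(dk^2/\epsilon)$ Gaussian samples. Fotakis, Kalavasis, Kontonis and Tzamos asked whether an efficient algorithm can do better. We show that, for every fixed $\gamma>0$ and $\eta<1/2$, a proper polynomial-time learner needs only $\widetilde O(dk^{1+\gamma}/\epsilon)$ samples. The result holds for every weight matrix with distinct rows and every isotropic log-concave input distribution. We also show that $\Omega(dk/\epsilon)$ Gaussian samples are necessary even without noise, so the optimal exponent of $k$ is one.

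## 1 Problem Setup

A linear sorting function ranks $k\ge2$ labels in decreasing order of their scores:
$$\sigma_W(x)=\operatorname{argsort}(w_1\cdot x,\dots,w_k\cdot x),\tag{1}$$
where $x\in\mathbb R^d$, $d\ge2$, and $w_1,\dots,w_k$ are the rows of $W\in\mathbb R^{k\times d}$. We observe independent samples $(x,\tau)$, where $\tau$ is a noisy version of $\sigma_{W^*}(x)$.

For a pair of labels $e=(i,j)$, write $w_e=w_i-w_j$. Let $y_e=1$ if $\tau$ places $i$ above $j$, and $y_e=-1$ otherwise. We fix one orientation for each pair, and impose three conditions.

- **(C1)** The rows of $W^*$ are distinct.
- **(C2)** For a known $\eta<1/2$, every pair satisfies $P\big(y_e\ne\operatorname{sign}(w_e^*\cdot x)\mid x\big)\le\eta$ almost surely.
- **(C3)** For a constant $c_0>0$:
  - **(C3.1)** the projection of $x$ on any subspace of dimension at most three has density at most $e^{-c_0|z|}/c_0$ at $z$;
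  - **(C3.2)** the projection of $x$ on any plane has density at least $c_0$ on the disc $|z|\le c_0$.

Condition **(C1)** allows rows that are clustered or collinear at any number of scales. Condition **(C2)** allows the flip probabilities to depend on $x$ and places no restriction on the dependence between pairs. Condition **(C3)** holds with an absolute constant for all isotropic log-concave distributions [16, 17].

Our goal is to compute, with probability $1-\delta$, a matrix $\widehat W$ such that
$$\operatorname{err}(\widehat W)\triangleq P_x\big(\sigma_{\widehat W}(x)\ne\sigma_{W^*}(x)\big)\le\epsilon.\tag{2}$$
A prediction counts as wrong if even one of the $\binom k2$ pairs is misordered.

## 2 Motivating Examples and Related Work

### 2.1 Learning from noisy rankings

Without noise, linear sorting functions can be learned by linear programming [1]. The noise model **(C2)** was studied by Fotakis, Kalavasis, Kontonis and Tzamos [2] for Gaussian inputs. Their algorithm learns one halfspace for each pair and then fits a matrix to these halfspaces. It needs $\widetilde O(d\log k/\epsilon)$ samples for normalized Kendall distance $\epsilon$, and $\widetilde O(dkr/\epsilon)$ samples to predict the top $r$ positions with probability $1-\epsilon$.

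For the whole ranking this is $\widetilde O(dk^2/\epsilon)$, although the model has only $dk$ parameters. Whether an efficient algorithm can use fewer samples was left open in [2], and we know of no later improvement. Other work on label ranking treats different models of the scores and the noise [3, 4].

### 2.2 Two difficult configurations

Suppose first that the rows of $W^*$ are in general position. With $n$ samples, a pair considered alone can be located to an angle of about $d/n$, and these errors add up to about $dk^2/n$. To do better, we must pool the pairs and locate each one more precisely than its own labels allow.

Suppose next that the rows lie on a grid, so that many differences $w_e^*$ are parallel. Parallel pairs change order at the same inputs, and their labels may be flipped together, so they do not provide independent evidence. Moreover, the loss (2) is governed by the worst pair in each parallel group. Pooling naturally controls only the average error. Most of our work goes into turning an average guarantee into a guarantee for a pair chosen in advance.

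### 2.3 Halfspaces with bounded noise

For $k=2$ the problem is that of learning a halfspace with Massart noise, for which efficient algorithms are known under log-concave inputs [5, 6, 7]. In Lemma 2 we extend the band-restricted online gradient analysis of [5, 7] to many halfspaces with linearly tied normals.

### 2.4 Recovering points from pairwise directions

The comparisons of a pair identify $w_e^*$ only up to a positive factor. In their analysis of order-based regression, Kharratzadeh and Coates [8, Lemma 1] use triangles of coefficient vectors to show that these factors agree unless the vectors are collinear. Lemma 7 is a quantitative form of that argument. The underlying geometry is known as parallel rigidity [9].

Our selection of pairs adapts several classical tools: Frostman's lemma [10], expander decomposition [11], the extraction of small non-expanding sets from slowly spreading random walks [12], and the bound on eigenvalues by degeneracy [13].

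## 3 Summary of Results

We prove that, for every $\gamma\in(0,1]$, the guarantee (2) can be achieved in polynomial time from
$$\frac{d\,k^{1+\gamma}}{\epsilon}\left(\frac{C\log(2k/\epsilon)}{1-2\eta}\right)^{C/\gamma^2}\log\frac2\delta\tag{3}$$
samples. In Section 4, we estimate a family of well-separated pairs with small average error. In Section 5, we show that the uncertain pairs either have directions that fit in caps of small total radius, or contain a dense graph with good expansion. In Section 6, we use such a graph to halve the uncertainty of one specified pair. Section 7 combines these steps, and Section 8 gives the lower bound.

Throughout, $\epsilon,\delta\in(0,1)$, and $c,C$ are positive constants that depend only on $c_0$. Fix an integer $\nu\ge1$ and put
$$\beta=1-2\eta,\qquad \lambda=\left\lceil \frac{C_0\log(2k/\epsilon)}{\beta}\right\rceil,\qquad t=\nu^2,\qquad \Lambda=k^{1/\nu}\lambda^{t},$$
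where $C_0$ is a sufficiently large constant. Exponents written $O(1)$ are absolute. We write $\sin(u,v)$ for the sine of the angle between two nonzero vectors. It is a metric on lines through the origin.

We also use *majority selection*. Suppose that a procedure returns a point within distance $\rho$ of a target with probability $0.9$. Run it $O(\log(2/\delta))$ times, and select an output that is within $2\rho$ of more than half of the outputs. With probability $1-\delta$, the selected point is within $3\rho$ of the target.

Running times count real arithmetic operations, with eigendecompositions and projections onto explicitly given convex sets treated as polynomial-time steps.

## 4 Estimation on Average

We begin with three consequences of **(C3)**.

**Lemma 1 (Bands).** *Let $v,v'$ be unit vectors, $0<b\le1$, and $w\in\mathbb R^d$. Let $I$ and $I'$ be the indicators of $|v\cdot x|\le b$ and $|v'\cdot x|\le b$. Then, for $a\in\{0,1,2\}$,*
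$$E\big[I|w\cdot x|^a\big]\le Cb|w|^a,\qquad E\big[I|w\cdot x|\big]\ge cb|w|\sin(v,w),\qquad E\big[II'(w\cdot x)^2\big]\le \frac{Cb^2|w|^2}{\sin(v,v')}.$$

*Proof.* Use orthonormal coordinates on the span of the vectors involved, with $z_1=v\cdot x$. The first bound follows by integrating $|z|^ae^{-c_0|z|}$ over the band.

For the second, write $w\cdot x=a_1z_1+a_2z_2$, where $|a_2|=|w|\sin(v,w)$. Integrate over the rectangle $|z_1|\le c_0b/2$, $|z_2|\le c_0/2$, on which the density is at least $c_0$.

For the third, the two bands meet the plane of $v,v'$ in a parallelogram of area $4b^2/\sin(v,v')$. The integral over the remaining coordinate is bounded. ∎

Let $F$ be a set of pairs, each with a unit *reference vector* $v_f$, and let $\Pi_f$ be the projection onto $v_f^\perp$. A *field* on $F$ is a family $u=(u_f)_{f\in F}$ with $u_f\perp v_f$. We use the normalized norms
$$\|u\|_1=\operatorname{avg}_f|u_f|,\qquad \|u\|_2^2=\operatorname{avg}_f|u_f|^2,$$
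and the inner product associated with $\|\cdot\|_2$. The *true field* is
$$u_f^*=\frac{\Pi_fw_f^*}{v_f\cdot w_f^*}.$$
For $0<h\le1$, the reference $v_f$ is *$h$-accurate* if $v_f\cdot w_f^*>0$ and $|u_f^*|\le h$. In that case $w_f^*$ is a positive multiple of $v_f+u_f^*$.

**Definition 1.** The distance between pairs $f,f'$ is $\sin(v_f,v_{f'})$. The set $F$ is *$h$-spread* if, for every $f\in F$ and every integer $j\ge1$, the open ball of radius $10hj$ about $f$ contains at most $j$ members of $F$, including $f$.

Subsets of an $h$-spread set are $h$-spread. In such a set, the $j$-th nearest other member of any pair is at distance at least $10hj$.

**Lemma 2 (Average error).** *Let $F$ be $h$-spread with $h$-accurate references, and let $0<b\le h/\lambda$. Let $\mathcal C$ be a closed convex set of fields with affine dimension at most $p$ and $\|\cdot\|_2$-diameter at most $\Delta$. From*
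$$n\ge\frac{\Delta^2}{b^2}\Big(1+\frac{p}{|F|\,b}\Big)$$
*fresh samples, we can compute $\widehat u\in\mathcal C$ such that*
$$E\|\widehat u-u^*\|_1\le\lambda\big(\|u^\circ-u^*\|_1+b\big)\qquad\text{for every }u^\circ\in\mathcal C.$$

*Proof.* Given a field $u$ and one sample, define the field $g(u)$ by
$$g_f=\begin{cases}b^{-1}\,\mathbf 1\big(|(v_f+u_f)\cdot x|\le b\big)\,y_f\,\Pi_fx,&|u_f|\le2h,\\[2pt]-u_f/|u_f|,&|u_f|>2h.\end{cases}$$
We claim that
$$|Eg_f|\le C,\qquad Eg_f\cdot(u_f^*-u_f)\ge c\beta|u_f^*-u_f|-Cb.\tag{4}$$
If $|u_f|>2h$, the inner product is at least $|u_f|-h\ge|u_f^*-u_f|/3$.

Otherwise, write $(u_f^*-u_f)\cdot x=(v_f+u_f^*)\cdot x-(v_f+u_f)\cdot x$. Inside the band, **(C2)** gives
$$E[y_f\mid x]\,(u_f^*-u_f)\cdot x\ \ge\ \beta|(v_f+u_f^*)\cdot x|-b\ \ge\ \beta|(u_f^*-u_f)\cdot x|-2b.$$
Here $1\le|v_f+u_f|\le\sqrt5$, and $\sin(v_f+u_f,w)\ge1/\sqrt5$ for every nonzero $w\perp v_f$. Thus (4) follows from Lemma 1.

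Next we bound the second moment. The deterministic entries of $g$ form a field of norm at most one. Let $g'$ consist of the other entries, and let $I_f$ be their band indicators. Each band normal is within $2h$ of its reference. So if $f'$ is the $j$-th nearest member of $F$ to $f$, their band normals are at distance at least $6hj$. For any field $\phi$ with $\|\phi\|_2=1$, Lemma 1 gives
$$E\langle g',\phi\rangle^2\le\frac{\sum_{f,f'}E\big[I_fI_{f'}(\phi_f\cdot x)^2\big]}{|F|^2b^2}\le\frac{C}{|F|b}\Big(1+\sum_{j\le k^2}\frac b{6hj}\Big)\le\frac C{|F|b}.$$
This step uses no independence between labels. Summing over an orthonormal basis, the component of $g$ parallel to the affine hull of $\mathcal C$ has second moment at most $G^2=C(1+p/(|F|b))$.

Run projected gradient ascent [14] on $\mathcal C$, with directions $g(u^s)$, step size $\Delta/(G\sqrt n)$, and one fresh sample per step. Only the parallel component of $g$ affects the iterates $u^s$. Telescoping $\|u^s-u^\circ\|_2^2$ gives
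$$\frac1n\sum_{s=1}^nE\langle g(u^s),u^\circ-u^s\rangle\le\frac{\Delta G}{\sqrt n}\le Cb.$$
By (4), the $s$-th term is at least $c\beta E\|u^s-u^*\|_1-Cb-C\|u^\circ-u^*\|_1$. The average of the iterates satisfies the claim by convexity. ∎

Applying Lemma 2 to one pair at a time gives our starting point. Guarantees of this kind are known [5], and a proof is included in the Appendix.

**Lemma 3 (Coarse estimates).** *For $\theta\in(0,1]$, we can use $\lambda^{O(1)}(d/\theta)\log(2/(\theta\delta))$ samples to compute unit vectors $\widehat v_e$ such that, with probability $1-\delta$, $\angle(\widehat v_e,w_e^*)\le\theta/100$ for all pairs.*

## 5 Selection of Pairs

Let $\theta$ be the largest power of two that does not exceed $\epsilon/(k\Lambda^{70})$. In this section and the next, we fix a matrix $\overline W$ with distinct rows, take $v_e=\overline w_e/|\overline w_e|$, and assume that
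$$\frac{\epsilon}{\lambda^3k^2}\le h\le\theta.\tag{5}$$
In particular, $\log_2(16/h)\le\lambda$. We view pairs as edges of a graph on the labels. The *length* of $e$ is $|\overline w_e|$, and the *density* of a graph is its number of edges divided by its number of vertices.

The selection has three steps and uses no samples. Lemma 4 finds a spread set, Lemma 5 makes its lengths comparable, and Lemma 6 extracts an expanding subgraph.

**Lemma 4 (Covering).** *Let $F$ be an inclusion-maximal $h$-spread subset of a set $U$ of pairs. Then the reference lines of $U$ are covered by balls whose radii are each at least $60h$ and sum to at most $60h|F|$.*

*Proof.* Adding any $e\in U\setminus F$ to $F$ violates Definition 1. Hence some ball of radius $10hj_e$ contains $e$ and at least $j_e$ members of $F$. The ball of radius $20hj_e$ about $e$ then contains these members. For $e\in F$, the same holds with $j_e=1$.

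Choose disjoint balls from this family greedily, in decreasing order of radius. Their values $j_e$ sum to at most $|F|$, and their threefold dilations cover $U$. ∎

**Lemma 5 (Comparable lengths).** *An $h$-spread set $F$ with $|F|>k\lambda^2$ contains a subgraph of density at least $|F|/(k\lambda^2)-1$ whose lengths are within a factor of two.*

*Proof.* An edge has scale $s\in\mathbb Z$ if its length lies in $[2^s,2^{s+1})$. Let $n_s(i)$ and $N_s(i)$ count the rows within distance $h2^s$ and $2^{s+3}$ of $\overline w_i$, respectively. Call $i$ *light* at scale $s$ if $N_s(i)\ge2n_s(i)$, and *heavy* otherwise.

With $J=\lceil\log_2(8/h)\rceil$, we have $n_{s+J}(i)\ge N_s(i)$. Each residue class modulo $J$ therefore contains at most $\log_2k$ light scales of $i$. Writing $V_s$ for the light vertices at scale $s$, we get $\sum_s|V_s|\le k\lambda^2$.

Two heavy vertices within distance $2^{s+2}$ must be within distance $2h2^s$. Otherwise their small balls would be disjoint, and the vertex with the smaller count would be light. It follows that no edge of scale $s$ has two heavy ends. Also, no vertex has two edges of scale $s$ to heavy vertices, since those edges would be at distance at most $2h$.

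Thus all but $k\lambda^2$ edges join two vertices that are light at the scale of the edge. Averaging over the scales proves the lemma. ∎

For a graph $H$, let $F_i$ be the set of edges at vertex $i$. Let $K$ be the transition matrix of the simple random walk, $\pi$ its stationary distribution, and $\|\cdot\|_\pi$ the norm of $L^2(\pi)$.

**Lemma 6 (Expansion).** *Let $F$ be $h$-spread with $|F|>\epsilon/(\lambda^3h)$. In polynomial time we can find a connected graph $H$ with edges in $F$ such that:*

- **(H1)** *its lengths are within a factor of two, and its degrees are at least $D\triangleq\epsilon/(kh\Lambda^{14})$;*
- **(H2)** *$|\Pi_fz|\le9\lambda^2\operatorname{avg}_{f'\in F_i}|\Pi_{f'}z|$ for every vertex $i$, edge $f\in F_i$ and $z\in\mathbb R^d$;*
- **(H3)** *the spectral gap of $K$ is at least $\lambda^{-4}/2$;*
- **(H4)** *$|(K^t\phi)(i)|\le\sqrt R\,\|\phi\|_\pi$ for every $i$ and every function $\phi$, where $R=8k^{1/\nu}$.*

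*Proof.* By (5), $D\ge\Lambda^{56}$. Lemma 5 gives a graph with comparable lengths and density at least $\epsilon/(2\lambda^5kh)$.

*Cleaning.* Given a graph with $M$ edges and density $a\ge8$, repeat the following operations while any of them applies, giving priority to the first.

1. Delete a vertex of degree less than $a/4$.
2. Let $\alpha$ be the diameter of a star $F_i$. If, for some $f_0\in F_i$, fewer than $|F_i|/\lambda^2$ of its edges are at distance at least $\alpha/4$ from $f_0$, delete those edges.
3. If a component has spectral gap less than $\lambda^{-4}/2$, use Cheeger's sweep to find a cut of conductance at most $\lambda^{-2}$, and delete the cut edges.

The first operation removes at most $M/4$ edges in total. The second halves the diameter of a star, which is at least $10h$ while the star has two edges. It therefore occurs at most $\lambda$ times per vertex and removes at most $2M/\lambda$ edges. For the third, charge $\lambda^{-2}$ to each edge end on the side of smaller volume. An edge end is charged at most $\log_2k^2$ times, so at most $M/4$ edges are removed.

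Some edges therefore survive. Let $H$ be a surviving component. It has minimum degree at least $a/4$ and satisfies **(H3)**.

To verify **(H2)**, let $f_0\in F_i$ have the reference line closest to $z\neq0$. At least a $\lambda^{-2}$ fraction of the edges $f'\in F_i$ are at distance at least $\alpha/4$ from $f_0$. These satisfy $\sin(v_{f'},z)\ge\alpha/8$. For every $f\in F_i$, it follows that
$$\sin(v_f,z)\le\sin(v_{f'},z)+\alpha\le9\sin(v_{f'},z).$$
Since $|\Pi_fz|=|z|\sin(v_f,z)$, this is **(H2)**.

*Restarting.* Suppose that **(H4)** fails at $i$. Put $q_s=K^s(i,\cdot)/\pi$, so that $q_{s+1}=Kq_s$. The squared norms $\|q_s\|_\pi^2$ are nonincreasing, start at most at $k^2$, and exceed $R$ at $s=t$. Hence some $s<t$ satisfies
$$\|q_{s+1}\|_\pi^2\ge\max\big(R,\ k^{-2/t}\|q_s\|_\pi^2\big).$$
Let $\phi=q_s+q_{s+1}$, $S=\{\phi>R/4\}$ and $\phi_S=\phi\mathbf 1_S$. The mean of $\phi$ is two, so $\pi(S)\le8/R=k^{-1/\nu}$. Moreover,
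$$\langle\phi_S,K\phi_S\rangle_\pi\ge\langle\phi,K\phi\rangle_\pi-R\ge2\|q_{s+1}\|_\pi^2-R\ge\tfrac14k^{-2/t}\|\phi\|_\pi^2.\tag{6}$$

Let $a'$ be the degeneracy of $H[S]$, that is, the largest minimum degree of a subgraph. Orient $H[S]$ with out-degrees at most $a'$. By Cauchy–Schwarz,
$$\sum_{j\to l}\phi_j\phi_l\le\Big(a'\sum_j\phi_j^2\Big)^{1/2}\Big(\sum_l|F_l|\phi_l^2\Big)^{1/2}.$$
The left side of (6) is thus at most $2\sqrt{4a'/a}\,\|\phi\|_\pi^2$, which gives $a'\ge ak^{-4/t}/256$. Greedy peeling finds a subgraph of $H[S]$ with density at least $ak^{-4/t}/512$. We clean this subgraph and repeat.

Each restart divides the number of edges by at least $k^{1/\nu}$, so there are at most $2\nu$ restarts. They reduce the density by a total factor of at most $k^{8/\nu}512^{2\nu}\le\Lambda^8$. The minimum degree after each cleaning is therefore at least $\epsilon/(8\lambda^5kh\Lambda^8)\ge D$. ∎

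## 6 Estimation of a Specified Pair

Let $H$ be the graph of Lemma 6. We assume that the references are $\theta$-accurate for all pairs, and $h$-accurate for the edges of $H$. Rescale $\overline W$ so that the lengths in $H$ lie in $[1,2]$, and put
$$b=h\Lambda^{-50},\qquad L=\lambda^5,\qquad A_f=\Pi_f/|\overline w_f|.$$
By **(H3)**, the lazy walk of length $L$ from any vertex ends at $i$ with probability at least
$$(1-k^2e^{-\lambda/4})\pi_i\ge\pi_i/2.\tag{7}$$
In particular, $H$ has diameter at most $L$.

For a family $Z=(Z_i)$ of vectors indexed by the vertices, define a field $BZ$ by
$$(BZ)_f=A_f(Z_i-Z_j),\qquad f=(i,j).$$
Lemma 7 shows that the true field is close to the range of $B$. Lemma 8 shows that, apart from translations, $B$ is small on only a few directions. Lemma 9 uses both facts to estimate one edge.

**Lemma 7 (Common scale).** *After multiplying $W^*$ by a positive constant, $|(BW^*)_f-u_f^*|\le b$ for every edge $f$ of $H$.*

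*Proof.* We have $(BW^*)_f=\mu_fu_f^*$, where $\mu_f=v_f\cdot w_f^*/|\overline w_f|>0$. It suffices to show that all ratios $\mu_f/\mu_{f'}$ are within $\Lambda^{-50}$ of one.

Take two edges $f,f'$ at a common vertex, and let $a,a'$ be their difference vectors in $\overline W$, oriented away from that vertex. The true difference vectors are
$$a^*=\mu_f(a+\xi),\qquad a'^*=\mu_{f'}(a'+\xi'),\qquad |\xi|,|\xi'|\le2\theta.$$
The third side of the triangle also has a $\theta$-accurate reference. Hence
$$|(a-a')\wedge(a^*-a'^*)|\le12\theta(\mu_f+\mu_{f'}).$$
Since $(a-a')\wedge(\mu_fa-\mu_{f'}a')=(\mu_f-\mu_{f'})\,a\wedge a'$, we obtain
$$|\mu_f-\mu_{f'}|\sin(v_f,v_{f'})\le20\theta(\mu_f+\mu_{f'}).\tag{8}$$

By Definition 1 with $j=\lfloor D/3\rfloor$, at most $D/3$ edges lie within distance $hD$ of a given edge. So for any two edges at a vertex, a third edge at that vertex is at distance at least $hD$ from both. Applying (8) twice shows that their ratio is within $C\theta/(hD)\le C\Lambda^{-56}$ of one. Any two edges of $H$ are linked by at most $L+1$ such steps, which proves the lemma. ∎

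Define a norm at each vertex, and a Hilbert norm on families $Z$, by
$$M_i=\operatorname{avg}_{f\in F_i}A_f^2,\qquad |z|_i^2=z^TM_iz,\qquad \|Z\|^2=\sum_i\pi_i|Z_i|_i^2.$$
Each star contains two different lines, so $0\prec M_i\preceq I$. By **(H2)**,
$$|z|_i\le\max_{f\in F_i}|A_fz|\le\lambda^3\operatorname{avg}_{f\in F_i}|A_fz|\le\lambda^3|z|_i.\tag{9}$$
Let $(TZ)_i=M_i^{-1}\operatorname{avg}_{f\in F_i}A_f^2Z_j$, where $j$ is the other end of $f$. The operator $T$ is self-adjoint, and expanding the square gives
$$\|BZ\|_2^2=2\langle Z,(I-T)Z\rangle.\tag{10}$$
Let $\mathcal L$ be the span of the eigenvectors of $T$ with eigenvalue at least $1-\zeta$, where $\zeta=1/(32L^2)$. It contains the translations, that is, the constant families. The next bound does not depend on $d$, which keeps our sample size linear in $d$.

**Lemma 8 (Dimension).** $\dim B\mathcal L\le\Lambda^{20}$.

*Proof.* By duality and (9),
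$$|(TZ)_i|_i=\max_{|z|_i=1}\operatorname{avg}_{f\in F_i}A_fz\cdot A_fZ_j\le\lambda^6\sum_jK(i,j)|Z_j|_j.$$
Every $Z\in\mathcal L$ equals $T^tZ'$ for some $Z'$ with $\|Z'\|\le2^t\|Z\|$. Iterating the last display and applying **(H4)** gives
$$|Z_i|_i\le(2\lambda^6)^t\sqrt R\,\|Z\|\le\Lambda^7\|Z\|,\qquad Z\in\mathcal L.\tag{11}$$

Take an orthonormal basis of the orthogonal complement of the translations in $\mathcal L$. Let $N$ be its size, so that $\dim B\mathcal L\le N$. Let $U_i\in\mathbb R^{d\times N}$ contain the values of this basis at vertex $i$. By (10) and (11),
$$\|M_i^{1/2}U_i\|_{\rm op}\le\Lambda^7,\qquad \operatorname{avg}_{f=(i,j)}\|\Pi_f(U_i-U_j)\|_F^2\le8\zeta N.\tag{12}$$
Orthogonality to translations implies that, for every fixed matrix $Q\in\mathbb R^{d\times N}$,
$$N\le\sum_i\pi_i\|M_i^{1/2}(U_i-Q)\|_F^2.\tag{13}$$

For a vertex $o$, we have $M_o\succeq\frac14(I-\operatorname{avg}_{f\in F_o}v_fv_f^T)$. The average has trace one, so at most one eigenvalue of $M_o$ is below $1/8$. Let $Q_o$ be the projection of $U_o$ onto the remaining eigenspaces. Then $U_o-Q_o$ has rank at most one, and $\|Q_o\|_{\rm op}\le\sqrt8\Lambda^7$.

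Draw $o$ from $\pi$ and run a lazy walk for $L$ steps, ending at $i$. Split each increment of $U$ along an edge $f$ into its component along $v_f$, which has rank at most one, and its projection by $\Pi_f$. This writes $U_i-Q_o$ as a matrix of rank at most $L+1$ plus a matrix $Y$. Each step either stays in place or crosses a uniformly distributed edge. Therefore (12) gives $E\|Y\|_F^2\le8L^2\zeta N=N/4$.

The matrix $M_i^{1/2}(U_i-Q_o)$ has operator norm at most $4\Lambda^7$. By the Eckart–Young theorem, the squares of its singular values after the first $L+1$ sum to at most $\|Y\|_F^2$. Using (7) and (13),
$$N\le2E\|M_i^{1/2}(U_i-Q_o)\|_F^2\le32(L+1)\Lambda^{14}+N/2.$$
Hence $N\le\Lambda^{20}$. ∎

We can now choose the edge to be estimated. Define
$$\omega_f=\max\{|u_f|:u\in B\mathcal L,\ \|u\|_2\le1\},\qquad \bar\omega_i=\operatorname{avg}_{f\in F_i}\omega_f,$$
$$\Gamma_f=\omega_f+\sum_{s=0}^{t-1}\big[(K^s\bar\omega)_i+(K^s\bar\omega)_j\big],\qquad f=(i,j).$$
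Summing over an orthonormal basis gives $\operatorname{avg}_f\omega_f^2\le\dim B\mathcal L$. By stationarity, $\operatorname{avg}_f\Gamma_f=(2t+1)\operatorname{avg}_f\omega_f\le\Lambda^{11}$. The *target* of $H$ is an edge that minimizes $\Gamma_f$. It is computed from $\overline W$ and $H$ alone.

> **Algorithm 1: estimating the target of $H$**
>
> 1. Apply Lemma 2 to all edges of $H$, with $\mathcal C=\{BZ:\max_f|(BZ)_f|\le2h\}$. Write the output as $BW^0$.
> 2. For $s=0,\dots,t-1$, draw a fresh batch of samples. For every vertex $i$:
>    - Let $u^i(w)$ be the field on $F_i$ obtained by replacing row $i$ of $W^s$ with $w$ and applying $B$.
>    - Find a minimizer $w^\flat$ of $\|u^i(w)\|_1$.
>    - Apply Lemma 2 to $F_i$, with $\mathcal C=\{u^i(w):|w-w^\flat|_i\le4\lambda^3h\}$. Write the output as $u^i(W_i^{s+1})$.
> 3. Return $(BW^t)_f$, where $f$ is the target.

**Lemma 9 (Refinement).** *Algorithm 1 uses $\Lambda^{O(1)}dk/\epsilon$ samples, and its output satisfies $E|(BW^t)_f-u_f^*|\le h/\Lambda$.*

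*Proof.* Every call to Lemma 2 has $\Delta\le8\lambda^3h$ and $p/|F|\le2d/D$. Since $Db=\epsilon/(k\Lambda^{64})$, the $t+1$ batches have the stated total size.

*The global step.* Scale $W^*$ as in Lemma 7, so that $BW^*\in\mathcal C$. Lemmas 2 and 7 give $E\|B(W^0-W^*)\|_1\le3\lambda b$. The entries of this field have norm at most $4h$. Hence $e_0\triangleq\|B(W^0-W^*)\|_2$ satisfies
$$Ee_0\le4\sqrt{\lambda hb}.\tag{14}$$

Condition on $W^0$. Decompose $W^0-W^*=Z^{\mathcal L}+Z^\perp$ along $\mathcal L$ and its orthogonal complement, and put $W^\circ=W^*+Z^{\mathcal L}$. By (10), $\|BZ^{\mathcal L}\|_2\le e_0$ and $\|Z^\perp\|\le e_0/\sqrt{2\zeta}=4Le_0$.

We measure the later iterates against $W^\circ$, by setting $z_i^s=|W_i^s-W_i^\circ|_i$. Then
$$\|z^0\|_\pi\le4Le_0,\qquad |(BW^\circ)_{f'}-u_{f'}^*|\le\omega_{f'}e_0+b\quad\text{for every edge }f'.\tag{15}$$

*One local step.* Condition also on $W^s$. By (9) and (15),
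$$\|u^i(W_i^\circ)-u^*\|_1\le m_i\triangleq\bar\omega_ie_0+b+\lambda^3(Kz^s)_i.$$
Thus $\|u^i(w^\flat)\|_1\le\|u^i(W_i^\circ)\|_1\le m_i+h$, and (9) gives $|W_i^\circ-w^\flat|_i\le2\lambda^3(m_i+h)$.

If $m_i>h$, the triangle inequality already gives $z_i^{s+1}\le8\lambda^3m_i$. If $m_i\le h$, then $u^i(W_i^\circ)\in\mathcal C$, and Lemma 2 with (9) gives
$$Ez_i^{s+1}\le\lambda^3\big(\lambda(m_i+b)+m_i\big).$$
In both cases $Ez_i^{s+1}\le\lambda^5(m_i+b)$.

*Iteration.* Conditionally on $W^0$ only, we have shown the entrywise inequality
$$Ez^{s+1}\le\lambda^8\big(K\,Ez^s+e_0\bar\omega+b\big).$$
Consequently,
$$Ez^t\le\lambda^{8t}\Big(K^tz^0+e_0\sum_{s<t}K^s\bar\omega+tb\Big).$$
By **(H4)** and (15), every entry of $K^tz^0$ is at most $4L\sqrt R\,e_0$.

At the target $f=(i,j)$, the error is at most $\omega_fe_0+b+\lambda^3(z_i^t+z_j^t)$. Its conditional expectation is therefore at most
$$\lambda^{8t+3}\big(8L\sqrt R\,e_0+\Gamma_fe_0+(2t+1)b\big)\le\Lambda^{23}(e_0+b).$$
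By (14), the unconditional expectation is at most $\Lambda^{24}\sqrt{hb}=h/\Lambda$. ∎

## 7 Learning Algorithm

For each pair, the learner stores a unit vector $\widehat v_e$ and a level $h_e\le\theta$. It maintains the invariant
$$\angle(\widehat v_e,w_e^*)\le h_e/100.\tag{16}$$
The levels are powers of two, and the vectors are rounded to rational unit vectors with $O(\log(d/h_e))$ bits per coordinate. As in [2], we fit a matrix to these directions with the ellipsoid method.

**Lemma 10 (Fitting).** *Given (16), we can find in polynomial time a matrix $W$ with distinct rows such that $\angle(w_e,\widehat v_e)\le h_e/5$ for all pairs. In particular, $w_e/|w_e|$ is an $h_e$-accurate reference.*

*Proof.* Let $\widehat\Pi_e$ be the projection onto $\widehat v_e^\perp$. Consider the inequalities
$$\widehat v_e\cdot w_e\ge1,\qquad a\cdot\widehat\Pi_ew_e\le\tfrac{h_e}{10}\,\widehat v_e\cdot w_e\quad\text{for all }a\in d^{-1}\mathbb Z^d\text{ with }|a|\le2.$$
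Each has polynomial encoding length, and a large multiple of $W^*$ satisfies all of them strictly. The ellipsoid method finds a point of such a polyhedron in polynomial time, given a separation oracle [15].

We stop it as soon as a query satisfies $\widehat v_e\cdot w_e\ge1$ and $|\widehat\Pi_ew_e|\le(h_e/5)\,\widehat v_e\cdot w_e$ for all $e$. Until then we can supply a violated inequality. If the first test fails, we return it. If only the second fails, we obtain $a$ by rounding the unit vector along $\widehat\Pi_ew_e$ to the grid, which gives $a\cdot\widehat\Pi_ew_e\ge|\widehat\Pi_ew_e|/2$. ∎

> **Algorithm 2: learning the ranking**
>
> 1. Obtain $\widehat v_e$ from Lemma 3. Set $h=\theta$ and $h_e=\theta$ for all pairs, and declare all pairs active.
> 2. While some pair is active:
>    - Compute $\overline W$ by Lemma 10, and let $U$ be the set of active pairs.
>    - Greedily find a maximal $h$-spread subset $F$ of $U$. If $|F|>\epsilon/(\lambda^3h)$, construct $H$ by Lemma 6, record it, remove its target from $U$, and repeat this step.
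>    - Freeze the pairs that remain in $U$. They are no longer active, and their estimates never change again.
>    - Draw fresh samples. Run Algorithm 1 with majority selection on every recorded graph, using the same samples for all graphs.
>    - For each target $f$ with output $\widehat u_f$, let $\widehat v_f$ be the direction of $v_f+\widehat u_f$, and set $h_f=h/2$. Then halve $h$.
> 3. Return the matrix $\widehat W$ given by Lemma 10.

**Theorem 1.** *Under* **(C1)**–**(C3)**, *for every $\gamma\in(0,1]$ there is a choice of $\nu$ for which Algorithm 2 uses at most the number of samples in (3). It runs in time polynomial in that number and, with probability at least $1-\delta$, returns $\widehat W$ with $\operatorname{err}(\widehat W)\le\epsilon$.*

*Proof.* Once $h<\epsilon/(\lambda^3k^2)$, no set of pairs exceeds the threshold in Step 2, and all active pairs are frozen. Thus there are at most $2+\log_2k$ rounds, and (5) holds whenever a graph is constructed. Each round records fewer than $k^2$ graphs.

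*The invariant.* Suppose that (16) holds at the start of a round. By Lemma 10, the references satisfy the assumptions of Section 6. All graphs and targets of the round are fixed before its samples are drawn, so Lemma 9 applies to each.

By Markov's inequality, one run has error at most $10h/\Lambda$ with probability $0.9$. Majority selection with $O(\log(2k/\delta))$ runs gives error at most $30h/\Lambda$, and a union bound covers all targets in all rounds. The angle between $v_f+\widehat u_f$ and $v_f+u_f^*$ is at most $|\widehat u_f-u_f^*|$. Hence (16) holds at level $h/2$, with room for rounding. Allotting failure probability $\delta/2$ to Step 1 and $\delta/2$ to Step 2, the invariant holds throughout with probability at least $1-\delta$.

*The error.* By Lemma 4, the reference lines of the pairs frozen at level $h$ are covered by balls of total radius at most $60\epsilon/\lambda^3$. Assign each such pair $e$ to a ball, with unit center $v$ and radius $\rho\ge60h$.

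The reference of $e$ in that round, the final vector $\widehat w_e$, and the true vector $w_e^*$ are all within angle $h/5$ of $\widehat v_e$. After choosing the sign of $v$, the unit vectors along $\widehat w_e$ and $w_e^*$ therefore both have the form $v+\xi$ with $|\xi|\le2\rho$. If they order the pair differently at $x$, then $|v\cdot x|\le|\xi\cdot x|$ for one of these two vectors $\xi$.

There are fewer than $k^2$ vectors $\xi$ in total. By **(C3.1)**, all of them satisfy $|\xi\cdot x|\le\lambda|\xi|$, except with probability $Ck^2e^{-c\lambda}\le\epsilon/2$. Outside this event, a wrong ranking requires $|v\cdot x|\le2\lambda\rho$ for some ball. Summing over the balls and the rounds gives
$$\operatorname{err}(\widehat W)\le\frac\epsilon2+(2+\log_2k)\,C\lambda\,\frac{60\epsilon}{\lambda^3}\le\epsilon.$$

*The cost.* By Lemmas 3 and 9, the total number of samples is at most
$$\Lambda^{C'}\frac{dk}{\epsilon}\log\frac2\delta=k^{C'/\nu}\lambda^{C'\nu^2}\,\frac{dk}{\epsilon}\log\frac2\delta$$
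for an absolute constant $C'$. Choosing $\nu=\lceil C'/\gamma\rceil$ gives (3). Every step takes time polynomial in this quantity. ∎

**Corollary 1.** *Let $\delta$ be fixed, and suppose that $1/(1-2\eta)$ and $\log(2/\epsilon)$ are $k^{o(1)}$. Then $dk^{1+o(1)}/\epsilon$ samples and polynomial time suffice for top-$r$ error at most $\epsilon$, simultaneously for every $r\le k$.*

*Proof.* Take $\gamma=(\log\lambda/\log k)^{1/3}$ in Theorem 1. A correct ranking has its top $r$ positions correct for every $r$. ∎

## 8 Lower Bound

We now show that the factor $dk/\epsilon$ is necessary for Gaussian inputs. The bound allows unlimited computation and arbitrary hypotheses.

**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $x$ be standard Gaussian, $\eta=0$ and $\epsilon\le c_1$. Any learner that attains error at most $\epsilon$ with probability $2/3$ for every $W^*$ satisfying* **(C1)** *needs more than $c_1dk/\epsilon$ samples.*

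*Proof.* Suppose that $n\le c_1dk/\epsilon$ samples suffice. Let $m=\lfloor k/2\rfloor$, and draw $V=(v_1,\dots,v_m)$ independently and uniformly from the unit sphere. For a fixed unit vector $a$ and a small $\xi>0$, set
$$w_{2i}^*=ia,\qquad w_{2i-1}^*=ia+\xi v_i,$$
with $w_k^*=0$ if $k$ is odd.

As $\xi\to0$, with probability tending to one the observed rankings can be reconstructed from the inputs and the signs of $v_i\cdot x$. We thus obtain a rule that sees only these signs and, with probability $0.6$, predicts all $m$ signs at a fresh input with error at most $\epsilon$.

Let $V'$ be an independent draw from the posterior of $V$. By Jensen's inequality, the prediction is $\epsilon$-accurate for both $V$ and $V'$ with probability at least $0.36$. Their sign vectors then disagree on a set of inputs of probability at most $2\epsilon$. We show that this has probability at most $0.2$.

Put $\rho=30\epsilon/m$. The $n$ inputs cut the sphere into at most $2(e(n+d)/(d-1))^{d-1}$ cells, and $v_i'$ is uniform on the cell of $v_i$. A cap of angle $\rho$ has measure at most $\rho^{d-1}$. Summing over the cells,
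$$P\big(\angle(v_i,v_i')\le\rho\big)\le2\Big(\frac{e\rho(n+d)}{d-1}\Big)^{d-1}\le\frac1{20}$$
when $c_1$ is small. So, with probability at least $0.9$, at least $m/2$ of the angles exceed $\rho$.

Let $\bar x=\sqrt d\,x/|x|$ and $S_i=\{x:|v_i\cdot\bar x|\le2\rho\}$. If the $i$-th angle exceeds $\rho$, the two halfspaces disagree on a wedge of angle $\rho$ adjacent to $v_i^\perp$. The projection of $\bar x$ on the plane of this wedge has length at most two with probability at least $1/2$, independently of its direction. The halfspaces therefore disagree on a subset of $S_i$ of probability at least $\rho/(2\pi)$.

For fixed $x$, the events $x\in S_i$ are independent and have probability at most $C\rho$. By Markov's inequality, $\sum_{i<j}P_x(S_i\cap S_j)\le Cm^2\rho^2$ with probability at least $0.9$. On both events, Bonferroni's inequality bounds the disagreement from below by
$$\frac{m\rho}{4\pi}-Cm^2\rho^2=\frac{30\epsilon}{4\pi}-900C\epsilon^2>2\epsilon.$$
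This is the required contradiction. ∎

## 9 Conclusions

We showed that an entire linear ranking can be learned efficiently under bounded noise from a number of samples almost linear in the number of parameters. This answers the question of [2] affirmatively and determines the optimal exponent of $k$. The guarantee requires no separation between the weight vectors and no independence between the errors of different pairs.

We have not obtained $\widetilde O(dk/\epsilon)$ exactly. A subpolynomial factor separates Theorems 1 and 2, and the power of $1/(1-2\eta)$ in (3) grows as $\gamma$ decreases. The constants in our exponents are large, so the improvement is asymptotic.

## Appendix A. Proof of Lemma 3

Fix a pair $e$ and let $v^*=w_e^*/|w_e^*|$. We first obtain constant accuracy. Run projected gradient ascent on the unit ball. At the iterate $w^s$, let $v^s=w^s/|w^s|$, or any unit vector if $w^s=0$, and use the direction
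$$g^s=b^{-1}\mathbf 1(|v^s\cdot x|\le b)\,y_e\,\big(x-(v^s\cdot x)v^s\big).$$
Then $g^s\cdot w^s=0$. By **(C2)** and Lemma 1, conditionally on the past,
$$E|g^s|^2\le Cd/b,\qquad Eg^s\cdot v^*\ge c\beta\sin(v^s,v^*)-Cb.$$
Take $b=\lambda^{-3}$ and $n=d\lambda^9$. The telescoping argument of Lemma 2 gives
$$\frac1n\sum_sE\sin(v^s,v^*)\le\frac C\beta\Big(b+\sqrt{\frac d{bn}}\Big)\le\lambda^{-2}.$$
A uniformly chosen $v=v^s$ thus satisfies $\sin(v,v^*)\le20\lambda^{-2}$ with probability $0.95$.

For the correct orientation of $v$, **(C3.1)** gives $E[y_e\operatorname{sign}(v\cdot x)]\ge\beta-C\lambda^{-2}\ge\beta/2$. By Hoeffding's inequality, another $\lambda^2$ samples identify this orientation with probability $0.95$. Majority selection then gives an angle of at most $1/100$.

Now suppose that the angle is at most $h/100$ for some $h\le1$. Use the current estimate as the reference, and apply Lemma 2 with $F=\{e\}$, $\mathcal C=\{u:|u_e|\le h\}$ and $b=h/\lambda^2$. This takes $\lambda^{O(1)}d/h$ samples and gives expected error at most $h/\lambda$. Markov's inequality and majority selection reduce the angle to at most $h/200$.

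Repeat for $h=1,1/2,\dots$ until $h\le\theta$, with fresh samples at each level. The costs form a geometric series. All pairs use the same samples, and a union bound over pairs and levels completes the proof. ∎
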